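# Sampling the kernelized shapelets: Optimal transforms for local features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classification by ensembles of kernelized shapelets, each of which scores an object by its best-matching local pattern. In practice, learned shapelets are often replaced by features chosen without looking at the data, such as random convolution filters with max pooling. In this paper, we determine the cost of this replacement. For objects with $Q$ patterns, Gaussian random shapelets define a single kernel under which every ensemble of margin $\rho$ becomes a linear classifier of margin $Q^{-O(1/\rho^2)}$. For time series with windows of length polynomial in $Q$, it suffices to draw $Q^{O(1/\rho^2)}$ of them. Our main result is that no feature map and no kernel does better, up to the constant in the exponent. This holds already for univariate time series, for small $\rho$ and $\ln Q\ge\rho^{-\eta}$, where $\eta>0$ is any fixed constant. The proof also shows that quantum communication gives no asymptotic advantage for estimating a best-match score in this range.

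## 1 Introduction

Whether an object contains a certain local pattern often decides its class. In time-series classification such a pattern is called a *shapelet*. A short sequence $\mathbf u\in\mathbb R^\ell$ is slid along the series, and its best match among the $Q$ windows is recorded as a feature. Suehiro et al. (2017) generalized these features by kernels and bounded the generalization error of their ensembles. To find the shapelets, they repeatedly search for a local optimum of a non-convex program.

It is natural to ask whether shapelets need to be searched for at all. ROCKET (Dempster et al., 2020) draws Gaussian filters at random, pools their responses, and trains only a linear classifier, with excellent empirical results. Many kernels between time series or sets have been designed in the same hope. Suehiro et al. point out that earlier kernels of this type are not known to capture local similarity. So, can one fixed transform capture all shapelet ensembles? How large must it be? Could a careful design beat random filters?

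In this paper, we answer these questions. The optimal number of features and the optimal inverse margin are both
$$Q^{\Theta(1/\rho^2)},$$
where $\rho$ is the margin of the ensemble, and max-pooled Gaussian filters attain this order. The lower bound allows arbitrary features, with any pooling rule and any computational cost. It is tight when $\ln Q$ is at least an arbitrarily small power of $1/\rho$. When $Q$ is only polynomial in $1/\rho$, we obtain the exponent $\rho^{-2+\eta}$ for every $\eta>0$.

A single shapelet needs only the exponent $O(1/\rho)$. Thus, passing from single shapelets to ensembles squares the exponent that a kernel method must pay.

### 1.1 Related work

Shapelets are due to Ye and Keogh (2009). They have been selected from the training data (Hills et al., 2014), sampled from it (Wistuba et al., 2015), and optimized directly (Grabocka et al., 2014). Suehiro et al. (2017, 2020) introduced the class studied here and related it to multiple-instance learning, whose sample complexity was bounded by Sabato and Tishby (2012). Set kernels were studied by Gärtner et al. (2002) and by Goel and Klivans (2019). Cahill et al. (2022) proved bi-Lipschitz bounds for max-pooled Gaussian filters. None of these results determines the size of a transform that represents all ensembles.

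Our upper bound combines the importance weighting of Rahimi and Recht (2008) with the Gaussian perturbation used in margin bounds (Langford and Shawe-Taylor, 2002). A transform of comparable size can also be derived from inner-product sketches (Kremer et al., 1999). The point of our upper bound is that max-pooled filters themselves suffice.

Lower bounds for fixed embeddings go back to Ben-David et al. (2002) and Forster (2002). We build on the pattern matrix method (Sherstov, 2011; Razborov and Sherstov, 2010), on amplification by a gapped majority (Bouland et al., 2017), and on the approximate degree of DNF formulas (Nisan and Szegedy, 1994; Bun and Thaler, 2017; Sherstov, 2022). The exponent $\rho^{-2+\eta}$ is close to what a direct combination of these tools gives.

The exact exponent needs a further step, in which the variables of the formula are secret-shared along an expander. Secret sharing from linear codes is classical (Massey, 1993), and Bogdanov et al. (2016) related secret sharing to approximate degree. Belovs and Špalek (2013) hid certificates in orthogonal arrays to prove quantum query lower bounds. Our encoding of addresses by vectors resembles the nearest-neighbor reduction of Andoni et al. (2006).

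## 2 Preliminaries

We use the model of Suehiro et al. (2017), with both norm bounds scaled to one. Let $\mathcal P\subseteq\mathbb R^\ell$ be a set of patterns. Let $K$ be a kernel on $\mathcal P$ whose feature map $\Phi:\mathcal P\to\mathbb H$ satisfies $\|\Phi(\mathbf z)\|\le1$. An instance is a sequence $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(Q)})$ in a set $\mathcal X\subseteq\mathcal P^Q$, where $Q\ge2$. A shapelet is an element $\mathbf u$ of the unit ball $U$ of $\mathbb H$, and its feature is
$$h_{\mathbf u}(\mathbf x)=\max_{j\in[Q]}\langle\mathbf u,\Phi(\mathbf x^{(j)})\rangle .$$
An *ensemble* is a finite convex combination of such features. The class of all ensembles is $\mathrm{conv}(H_U)$.

A *Gaussian random shapelet* is a centered Gaussian process $\xi$ on $\mathbb H$ with $\mathbb E[\xi(\mathbf u)\xi(\mathbf v)]=\langle\mathbf u,\mathbf v\rangle$. Its feature is $h_\xi(\mathbf x)=\max_j\xi(\Phi(\mathbf x^{(j)}))$.

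**Example: Time series and random filters.** Let $\mathcal X_{Q,\ell}$ be the set of real series of length $Q+\ell-1$ whose windows $\mathbf x^{(j)}=(x_j,\dots,x_{j+\ell-1})$ all have Euclidean norm at most one. For the linear kernel, $h_{\mathbf u}$ is a convolution followed by global max pooling. A Gaussian random shapelet is then a filter with independent standard normal entries.

## 3 Dimension and margin bounds of the hypothesis classes

In this section, we determine how efficiently one transform can linearize all of $\mathrm{conv}(H_U)$.

**Definition 1 (Universal transform).** A map $\Psi$ from $\mathcal X$ to a real Hilbert space is *$\rho$-universal* if for every $g\in\mathrm{conv}(H_U)$ there is a vector $\mathbf v_g$ such that
$$\mathrm{sign}(g(\mathbf x))\,\langle\mathbf v_g,\Psi(\mathbf x)\rangle>0\qquad\text{whenever }|g(\mathbf x)|\ge\rho .$$
Its *dimension* is that of the Hilbert space. It has *margin* $\gamma$ if all $\Psi(\mathbf x)$ and $\mathbf v_g$ have norm at most one and the left-hand side is always at least $\gamma$.

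Every kernel on $\mathcal X$ with diagonal at most one comes from a map $\Psi$ into a unit ball, so the margin statements below cover all such kernels. We use two known results.

**Lemma 1 (Sherstov, 2022, Theorem 1.1).** *For every constant $\delta>0$ there are DNF formulas on $n$ variables, $n\ge1$, of width $O(1)$, such that every real polynomial approximating the formula within $1/3$ on $\{0,1\}^n$ has degree $\Omega(n^{1-\delta})$.*

**Lemma 2 (Forster, 2002).** *Consider a finite family of at least $T$ vectors in $\mathbb R^T$, any $T$ of which are linearly independent. There is an invertible matrix $A$ such that the average of $(A\mathbf v)(A\mathbf v)^\top/\|A\mathbf v\|^2$ over the family is $I/T$.*

A standard analysis gives a weaker exponent than we need. A shapelet with $G$ equal nonzero coordinates computes a disjunction of $G$ selected bits with margin $\rho\approx G^{-1/2}$. But a disjunction has approximating polynomials of degree about $\sqrt G$, so this example stops near the exponent $1/\rho$.

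The key observation is that one shapelet can control many more than $G$ bits at the same margin, if each bit is shared among several of its coordinates.

### 3.1 Main theorem

**Theorem 1.** *Let $0<\rho\le1$.*

*(i) For every kernel $K$, a constant multiple of the map $\mathbf x\mapsto h_\xi(\mathbf x)$, with values in the space of square-integrable functions of $\xi$, is $\rho$-universal with margin $Q^{-17/\rho^2}$. For the linear kernel, $T$ independent Gaussian random shapelets give a $\rho$-universal transform $(h_{\xi_1},\dots,h_{\xi_T})$ with probability at least $1-\delta$, provided that*
$$T\ge\ell^2\,Q^{C_0/\rho^2}\ln(2/\delta).$$
*Here $C_0$ is an absolute constant.*

*Moreover, for every $\eta\in(0,1)$ there are $c,C>0$ such that the following hold for $\rho\le c$, the linear kernel, and $\mathcal X=\mathcal X_{Q,\ell}$ with $\ell=\lfloor\sqrt Q\rfloor$.*

*(ii) If $\ln Q\ge\rho^{-\eta}$, every $\rho$-universal transform has dimension at least $Q^{c/\rho^2}$ and margin at most $Q^{-c/\rho^2}$.*

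*(iii) If $Q\ge\rho^{-C}$, the same bounds hold with $\rho^{2-\eta}$ in place of $\rho^2$.*

For comparison, consider a single shapelet and put $\lambda=\ln(2Q)/\rho$. The average $Q^{-1}\sum_je^{\lambda\langle\mathbf u,\Phi(\mathbf x^{(j)})\rangle}$ is at least $2$ if $h_{\mathbf u}(\mathbf x)\ge\rho$, and at most $1/2$ if $h_{\mathbf u}(\mathbf x)\le-\rho$. Hence the set kernel that averages $e^{\lambda K}$ over pairs of patterns has, after normalization, margin $Q^{-O(1/\rho)}$ for single shapelets. Part (ii) shows that no kernel achieves this for ensembles.

A transform that is too small fails completely on some distribution.

**Corollary 2.** *In the setting of Theorem 1(ii), let $\Psi:\mathcal X\to\mathbb R^T$ with $T<Q^{c/\rho^2}$. There are an ensemble $g$ and a distribution $D$ on $\mathcal X\times\{-1,1\}$ such that $yg(\mathbf x)\ge\rho$ almost surely and $\mathbb E_D[y\Psi(\mathbf x)]=0$.*

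By Jensen's inequality, no linear function of these features beats the zero predictor on $D$ in hinge, logistic or squared loss. The construction also has a consequence for similarity search.

**Corollary 3.** *Alice holds a vector $\mathbf u$ and Bob holds vectors $\mathbf z_1,\dots,\mathbf z_Q$, all in the unit ball of $\mathbb R^Q$. They must estimate $\max_j\langle\mathbf u,\mathbf z_j\rangle$ within $\rho$ with probability at least $2/3$. For $\rho$ and $Q$ as in Theorem 1(ii), the optimal communication is $\Theta_\eta(\rho^{-2}\ln Q)$. The upper bound uses one classical message and shared randomness. The lower bound allows interactive quantum protocols with shared entanglement.*

### 3.2 Proof sketch

We state four lemmas and derive Theorem 1 from them. The lemmas and corollaries are proved in full in the supplemental material. The first lemma says that reweighting Gaussian shapelets reproduces any ensemble.

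**Lemma 3.** *Let $0<\varepsilon\le1$, $\sigma=\varepsilon/\sqrt{32\ln Q}$ and $\psi_\xi=\sigma h_\xi$. Then $\mathbb E\,\psi_\xi(\mathbf x)^2\le1$, and the following hold with an absolute constant $C_1$.*

*(a) For every ensemble $g$ there is $L_g(\xi)\ge0$ such that $\mathbb EL_g^2\le Q^{32/\varepsilon^2}$ and $|\mathbb E[L_g\psi_\xi(\mathbf x)]-g(\mathbf x)|\le\varepsilon/4$ for all $\mathbf x$.*

*(b) Fix $g$ and $\mathbf x_1,\dots,\mathbf x_m$, and let $T\ge Q^{C_1/\varepsilon^2}\ln(2m/\delta)$. With probability at least $1-\delta$, some convex combination of $\psi_{\xi_1},\dots,\psi_{\xi_T}$ is within $3\varepsilon$ of $g$ at every $\mathbf x_i$.*

*(c) For the linear kernel, let $T\ge\ell^2Q^{C_1/\varepsilon^2}\ln(2/\delta)$. With probability at least $1-\delta$, every ensemble is uniformly within $\varepsilon$ of a linear combination of $\psi_{\xi_1},\dots,\psi_{\xi_T}$.*

The lower bound uses a formula, a code and an expander. Put $\beta=2^{-96}$. We do not optimize constants.

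**Lemma 4.** *For every $\eta\in(0,1)$ there is an integer $k$ such that the following hold for all large $n$ and $r=16\lceil\log_2n\rceil$.*

*(a) There are a monotone DNF formula $f$ on $\{0,1\}^n$, whose terms are $k$-tuples of variables with repetitions allowed, and distributions $\mu^+,\mu^-$ with*
$$\mu^+(f=1)\ge2/3,\qquad\mu^-(f=0)\ge2/3 .$$
*The two distributions give the same expectation to every polynomial of degree at most $n^{1-\eta/4}$.*

*(b) There is a linear code $\mathcal C\subseteq\mathbb F_2^r$ whose nonzero dual words have weight greater than $r/16$, and such that at most a $2^{-r/4}$ fraction of $\mathbb F_2^r$ lies within Hamming distance $r/16$ of $\mathcal C$.*

*(c) For every integer $G\ge1$ there are sets $V_1,\dots,V_n\subseteq\mathcal V=[r]\times[G]$, each containing one point of every row $\{i\}\times[G]$, with the following property. If $E\subseteq[n]$, and $W_e\subseteq V_e$ has size at least $r/16$ for each $e\in E$, then*
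$$\Big|\bigcup_{e\in E}W_e\Big|\ge\beta r\min\{|E|,G\}.$$

Fix these objects and integers $d,G,N$ with
$$1\le d\le\min\{G,n^{1-\eta/4}\},\qquad G\le n,\qquad\log_2N\ge\frac{8n}{\beta G}.\tag{1}$$
Define
$$Z=N^{\beta r/16},\qquad t=\lceil400\,d\ln Z\rceil,\qquad J=N^{(2k+5)r}.$$
We have $Z\ge2^{r/2}\ge n^8$ and $t\le401\,n\ln Z$. Therefore, for all large $n$,
$$Z\ge68(nt)^2.\tag{2}$$

**Definition 2 (Addresses and tables).** An *address* is a vector $a\in[N]^{\mathcal V}$. A *table* $B$ consists of bits $B_{e,i,j}$ for $e\in[n]$, $i\in V_e$ and $j\in[N]$. The address reads the $n$ words
$$B_e(a)=(B_{e,i,a_i})_{i\in V_e}\in\mathbb F_2^r,$$
whose coordinates are ordered by rows.

A *block* is a pair $(a,B)$. It is *on* if some term of $f$ has $B_e(a)\in\mathcal C$ for all its variables $e$. It is *off* if every term has a variable $e$ for which $B_e(a)$ is at distance greater than $r/16$ from $\mathcal C$.

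For $\mathbf a=(a^1,\dots,a^t)$ and $\mathbf B=(B^1,\dots,B^t)$, the pair $(\mathbf a,\mathbf B)$ is *positive* if at least $3t/5$ of the blocks $(a^s,B^s)$ are on. It is *negative* if at least $3t/5$ of them are off.

Addresses become ensembles, and tables become time series. The resulting margin does not depend on $n$, $r$ or $N$.

**Lemma 5.** *Let $\Delta=1/(128k\sqrt G)$.*

*(a) There are shapelets $\mathbf u_{\mathbf a,s}$, $s\in[t]$, and sequences $\mathbf x_{\mathbf B}$ of $J$ patterns, all in the unit ball of $\mathbb R^J$, such that $|h_{\mathbf u_{\mathbf a,s}}(\mathbf x_{\mathbf B})|\le\Delta$ for the linear kernel. The value is $\Delta$ if block $s$ is on, and $-\Delta$ if it is off.*

*(b) Let $Q\ge J^6$ and $\ell=\lfloor\sqrt Q\rfloor$. There are ensembles $g_{\mathbf a}$ and time series $\tilde{\mathbf x}_{\mathbf B}\in\mathcal X_{Q,\ell}$ such that $g_{\mathbf a}(\tilde{\mathbf x}_{\mathbf B})\ge\Delta/490$ on positive pairs and $g_{\mathbf a}(\tilde{\mathbf x}_{\mathbf B})\le-\Delta/490$ on negative pairs.*

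The next lemma is the core of the proof.

**Lemma 6.** *Suppose that $\langle\mathbf v(\mathbf a),\Psi(\mathbf B)\rangle$ is positive on positive pairs and negative on negative pairs.*

*(a) If all the vectors have norm at most one and the inner products on these pairs have absolute value at least $\gamma$, then $\gamma\le2Z^{-d}$.*

*(b) If all the vectors lie in $\mathbb R^T$, then $T\ge Z^d$.*

**Proof of Theorem 1.** For (i), apply Lemma 3(a) with $\varepsilon=\rho$, and take $\Psi(\mathbf x)=\psi_\xi(\mathbf x)$ and $\mathbf v_g=Q^{-16/\rho^2}L_g$. The margin is at least $(3\rho/4)Q^{-16/\rho^2}\ge Q^{-17/\rho^2}$. The second assertion is Lemma 3(c) with $\varepsilon=\rho/2$.

For the lower bounds, take $k$ from Lemma 4 and set
$$G=\lfloor(10^5k\rho)^{-2}\rfloor,\qquad N=\lfloor Q^{1/((12k+30)r)}\rfloor .$$
Then $\Delta/490\ge\rho$ and $Q\ge J^6$. It remains to choose $n$, which determines $r$, and $d$.

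For (ii), take $n=\lceil G^{1/(1-\eta/4)}\rceil$ and $d=G$. Then $n/G\le2\rho^{-2\eta/3}$, whereas $\ln N=\Omega_\eta(\rho^{-\eta}/\ln(1/\rho))$. So (1) holds for small $\rho$.

For (iii), take $n=G$ and $d=\lfloor G^{1-\eta/4}\rfloor$. Now (1) asks only that $N\ge2^{8/\beta}$. Since $r=O(\ln(1/\rho))$, this holds if $Q\ge\rho^{-C}$ with $C$ large.

In both cases, Lemma 5(b) shows that a $\rho$-universal transform provides vectors $\mathbf v_{g_{\mathbf a}}$ and $\Psi(\tilde{\mathbf x}_{\mathbf B})$ to which Lemma 6 applies. Since $N^2\ge Q^{1/((12k+30)r)}$,
$$Z^d\ge Q^{\beta d/(32(12k+30))}.$$
Finally, $d=\Omega_\eta(\rho^{-2})$ in (ii) and $d=\Omega_\eta(\rho^{-2+\eta})$ in (iii). The factor $2$ in Lemma 6(a) is absorbed by $2Z^{-d}\le Z^{-d/2}$. ∎

**Remark.** If $\ln Q\ge\rho^{-3}$, Lemma 1 is unnecessary. Take $f$ to be the disjunction of $n=O(G^2)$ variables, whose approximate degree is $\Theta(\sqrt n)$ (Nisan and Szegedy, 1994). The distributions $\mu^\pm$ then agree up to degree $d=G$, which is all that the proof uses.

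## 4 Optimization problem formulation

In this section, we relate random shapelets to the soft margin problem of Suehiro et al. (2017). For a sample $S=((\mathbf x_i,y_i))_{i\in[m]}$ and $\nu\in(0,1]$, let
$$\mathrm{SM}(g)=\max_{\theta\in\mathbb R}\Big\{\theta-\frac1{\nu m}\sum_{i=1}^m\max\{0,\theta-y_ig(\mathbf x_i)\}\Big\}.$$
Their problem has infinitely many variables, and its value is $\mathrm{OPT}=\sup_{g\in\mathrm{conv}(H_U)}\mathrm{SM}(g)$. Replace $H_U$ by the random class $H_T=\{\psi_{\xi_1},\dots,\psi_{\xi_T}\}$ of Lemma 3. This gives the finite linear program
$$\max_{g\in\mathrm{conv}(H_T)}\mathrm{SM}(g).\tag{3}$$

**Theorem 4.** *Let $0<\varepsilon\le1$ and $T=\lceil Q^{C_1/\varepsilon^2}\ln(4m/\delta)\rceil$. For every kernel and every sample, the following hold with probability at least $1-\delta$. The value of (3) is at least $\mathrm{OPT}-4\varepsilon$, and the empirical Rademacher complexity satisfies*
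$$\mathfrak R_S(H_T)=O\Big(\frac{\varepsilon^{-1}\sqrt{\ln Q}+\ln(2m/\delta)}{\sqrt m}\Big).$$

The proof is in the supplemental material. The random features need not belong to $H_U$. However, they are independent of $S$, so the usual margin bound for convex hulls applies with $\mathfrak R_S(H_T)$. Under $1$-norm regularization, the large number of features therefore costs computation, while the sample size still depends only logarithmically on $Q$.

## 5 Algorithm

Problem (3) can be solved by LPBoost (Demiriz et al., 2002), with a scan of a finite list as the weak learner.

**Algorithm 1: LPBoost with random shapelets**

1. **Input:** $S,K,\nu,\varepsilon,\delta$. Set $\sigma$ as in Lemma 3 and $T$ as in Theorem 4.
2. Draw $T$ independent centered Gaussian vectors whose covariance is the kernel matrix of the $mQ$ training patterns.
3. For each vector and each instance, take the maximum over the patterns of the instance and multiply it by $\sigma$.
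4. Solve (3) for these features, and call the solution $g$.
5. **Output:** $\mathrm{sign}(g)$.

Values on new patterns are drawn by Gaussian conditioning. For the linear kernel, one draws the filters directly.

## 6 Conclusion

We showed that a transform fixed before seeing the data can represent all shapelet ensembles of margin $\rho$ at cost $Q^{\Theta(1/\rho^2)}$, measured by dimension or by inverse margin, and that Gaussian random shapelets attain this order. The lower bounds do not cover features adapted to the data. Two questions remain open: the best constant in the exponent, and whether the loss $\rho^{\eta}$ can be removed when $Q$ is polynomial in $1/\rho$.

## 7 Supplemental material

### 7.1 Proof of Lemma 3

A centered Gaussian variable $X$ of variance at most one satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence $\mathbb Ee^{h_\xi(\mathbf x)^2/4}\le\sqrt2\,Q$. Since $4\sigma^2\le1$, Jensen's inequality gives
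$$\mathbb Ee^{\psi_\xi(\mathbf x)^2}\le(\sqrt2\,Q)^{4\sigma^2}\le e^{6\varepsilon^2/32}\le2.\tag{4}$$
In particular, $\mathbb E\psi_\xi(\mathbf x)^2\le1$.

(a) Let $\Gamma=e^{1/\sigma^2}=Q^{32/\varepsilon^2}$ and
$$L_{\mathbf u}=\exp\Big(\frac{\xi(\mathbf u)}\sigma-\frac{\|\mathbf u\|^2}{2\sigma^2}\Big).$$
Then $\mathbb EL_{\mathbf u}=1$, $\mathbb EL_{\mathbf u}^2\le\Gamma$ and $\mathbb EL_{\mathbf u}^4\le\Gamma^6$. Reweighting by $L_{\mathbf u}$ shifts the mean of $\xi(\mathbf v)$ to $\langle\mathbf u,\mathbf v\rangle/\sigma$ and preserves covariances. Therefore
$$\mathbb E[L_{\mathbf u}\psi_\xi(\mathbf x)]=\mathbb E\max_j\big\{\langle\mathbf u,\Phi(\mathbf x^{(j)})\rangle+\sigma\xi(\Phi(\mathbf x^{(j)}))\big\}.$$
This is at least $h_{\mathbf u}(\mathbf x)$ and at most $h_{\mathbf u}(\mathbf x)+\sigma\sqrt{2\ln Q}=h_{\mathbf u}(\mathbf x)+\varepsilon/4$. For $g=\sum w_{\mathbf u}h_{\mathbf u}$, take $L_g=\sum w_{\mathbf u}L_{\mathbf u}$. By convexity it satisfies the same moment bounds.

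(b) Let $M=4\Gamma^3/\varepsilon$ and $\tilde L_g=\min\{L_g,M\}$. We have $0\le L_g-\tilde L_g\le L_g^2/M$. By Cauchy–Schwarz, truncation changes each of $\mathbb E[L_g\psi_\xi(\mathbf x)]$ and $\mathbb EL_g$ by at most $\Gamma^3/M=\varepsilon/4$. Define
$$\hat g=\frac1T\sum_{p=1}^T\tilde L_g(\xi_p)\psi_{\xi_p},\qquad\bar L=\frac1T\sum_{p=1}^T\tilde L_g(\xi_p).$$
By (4), each summand has sub-Gaussian norm $O(M)$. Hoeffding's inequality for sub-Gaussian variables gives, with an absolute constant $c_1>0$,
$$\Pr\big[|\hat g(\mathbf x)-g(\mathbf x)|>3\varepsilon/4\big]\le2e^{-c_1T\varepsilon^2/M^2}.\tag{5}$$
The same bound holds for $\Pr[|\bar L-1|>\varepsilon/2]$.

Since $M/\varepsilon=Q^{O(1/\varepsilon^2)}$, a union bound excludes these events at $\mathbf x_1,\dots,\mathbf x_m$ with probability at least $1-\delta$. Then $\hat g/\bar L$ is a convex combination. As $|g|\le1$, its error at each $\mathbf x_i$ is at most $2(3\varepsilon/4+\varepsilon/2)\le3\varepsilon$.

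(c) Here the $\xi_p$ are standard Gaussian vectors in $\mathbb R^\ell$, and we may take $\mathcal P$ to be the whole unit ball. With probability at least $1-e^{-T/2}$ we have $\sum_p\|\xi_p\|^2\le4\ell T$. Then every $\hat g$ is $2M\sqrt\ell$-Lipschitz for the metric $\max_j\|\mathbf x^{(j)}-\mathbf x'^{(j)}\|$. Also, $h_{\mathbf u}(\mathbf x)$ is $1$-Lipschitz in each of $\mathbf u$ and $\mathbf x$.

Let $\kappa=\varepsilon/(16M\sqrt\ell)$, and take a $\kappa$-net of the unit ball of size at most $(3/\kappa)^\ell$. Apply (5) to $g=h_{\mathbf u}$ for all $\mathbf u$ in the net and all instances whose patterns lie in the net. There are at most $(3/\kappa)^{\ell(Q+1)}$ events, so the stated $T$ suffices for a union bound.

Rounding $\mathbf u$ and $\mathbf x$ to the net adds at most $2M\sqrt\ell\,\kappa+2\kappa\le\varepsilon/4$ to the error. Thus every $h_{\mathbf u}$ is uniformly approximated within $\varepsilon$. Taking convex combinations proves (c). ∎

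### 7.2 Proof of Lemma 4

(a) Apply Lemma 1 with $\delta=\eta/8$ and $\lfloor n/2\rfloor$ variables. For large $n$, the resulting formula $f_0$ has no $1/3$-approximation of degree at most $n^{1-\eta/4}$.

By linear programming duality, there is a function $\pi$ on the cube, orthogonal to all polynomials of that degree, with $\sum|\pi|=1$ and $\sum\pi f_0>1/3$. Twice its positive and negative parts are probability distributions. They agree on those polynomials, and their expectations of $f_0$ differ by more than $2/3$.

Introduce one variable for each literal, and a dummy variable if $n$ is odd. This makes the formula monotone. Push the two distributions forward under $b\mapsto(b,\mathbf 1-b)$, setting the dummy variable to zero. This map is affine, so the moments still agree. No term is empty, since $f_0$ is not constant. Repeating variables gives all terms the same constant length $k$.

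(b) A Hamming ball of radius $r/16$ has at most $2^{3r/8}$ points, since the binary entropy of $1/16$ is below $3/8$. Let $\mathcal C^\perp$ be maximal among linear codes with no nonzero word of weight at most $r/16$. By maximality, the balls of radius $r/16$ around its words cover $\mathbb F_2^r$. Hence $|\mathcal C^\perp|\ge2^{5r/8}$ and $|\mathcal C|\le2^{3r/8}$. At most $2^{3r/4}$ words are therefore within distance $r/16$ of $\mathcal C$.

(c) It suffices to treat $1\le|E|=j\le G$. Choose the point of each $V_e$ in each row independently and uniformly, and put $x=\beta j/G\le\beta$. If the property fails for $j$, then some $I\subseteq\mathcal V$ with $|I|\le\beta rj$ meets $j$ of the sets $V_e$ in at least $r/16$ points each.

There are at most $(\mathrm e/x)^{\beta rj}$ such sets $I$. For fixed $I$, the variable $|V_e\cap I|$ is a sum of independent Bernoulli variables with total mean at most $xr$. So
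$$\Pr[|V_e\cap I|\ge r/16]\le\frac{(xr)^{r/16}}{(r/16)!}\le(16\mathrm e\,x)^{r/16}.$$
Using $n\le2^r$, the probability of failure for $j$ is at most
$$\big[n(\mathrm e/x)^{\beta r}(16\mathrm e\,x)^{r/16}\big]^j\le\big[4^rx^{r/32}\big]^j\le2^{-rj}.$$
The sum over $j\ge1$ is less than one. ∎

### 7.3 Proof of Lemma 5

(a) Take orthonormal vectors $\mathbf e_{s,i,j}$ for $s\in[t]$, $i\in\mathcal V$ and $j\in[N]$. Encode the address $a^s$ by the unit vector
$$\mathbf u^s=\frac1{\sqrt{rG}}\sum_{i\in\mathcal V}\mathbf e_{s,i,a^s_i}.$$
Consider any block $s$, term $(e_1,\dots,e_k)$ and address $a'$ such that $B^s_{e_p}(a')\in\mathcal C$ for all $p\in[k]$. For each such choice, list the vector
$$\mathbf z=\frac1{k\sqrt r}\sum_{p=1}^k\sum_{i\in V_{e_p}}\mathbf e_{s,i,a'_i}.$$
It is an average of unit vectors, so $\|\mathbf z\|\le1$. The list depends only on $\mathbf B$ and contains at most $tn^kN^{kr}$ distinct vectors.

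Vectors from other blocks are orthogonal to $\mathbf u^s$. For a vector from block $s$,
$$\langle\mathbf u^s,\mathbf z\rangle=\frac1{kr\sqrt G}\sum_{p=1}^k\big|\{i\in V_{e_p}:a'_i=a^s_i\}\big|\le\theta,\qquad\text{where }\theta=\frac1{\sqrt G}.$$
If block $s$ is on, the choice $a'=a^s$ attains $\theta$.

If block $s$ is off, every term has a variable $e_p$ such that $B^s_{e_p}(a^s)$ differs from the codeword $B^s_{e_p}(a')$ in more than $r/16$ places. Then $a^s$ and $a'$ differ at more than $r/16$ points of $V_{e_p}$. So every score is at most $\theta-1/(16k\sqrt G)=\theta-8\Delta$.

Now add two coordinates. Let
$$\mathbf u_{\mathbf a,s}=\tfrac12(\mathbf u^s,\ \theta-8\Delta,\ 4\Delta-\theta).$$
Let $\mathbf x_{\mathbf B}$ consist of $\frac12(\mathbf z,0,1)$ for all listed $\mathbf z$, together with $\frac12(\mathbf 0,1,1)$. All these vectors have norm at most one, and
$$h_{\mathbf u_{\mathbf a,s}}(\mathbf x_{\mathbf B})=\tfrac14\Big(\max\big\{\max_{\mathbf z}\langle\mathbf u^s,\mathbf z\rangle,\ \theta-8\Delta\big\}-\theta+4\Delta\Big).$$
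This has the required values.

Each of $t,n,r,G,N$ is at most $N^r$. So the dimension $trGN+2$ and the number of patterns are both at most $J$. Pad with zero coordinates and repeated patterns to reach $J$.

(b) Note that $\ell\ge J^3$ and $Q\ge2\ell J$. Given $\mathbf x=\mathbf x_{\mathbf B}$, form a series $\mathbf x'$ of length $Q+\ell-1$ as follows. For each $j\in[J]$, write the segment $(3,\mathbf x^{(j)})$ starting at position $2\ell(j-1)+1$. Put zeros elsewhere. For a shapelet $\mathbf u$ from (a), let $\mathbf u'=(3,\mathbf u,0,\dots,0)\in\mathbb R^\ell$.

Every window meets at most one segment, so its norm is at most $\sqrt{10}$. The window aligned with segment $j$ has score $9+\langle\mathbf u,\mathbf x^{(j)}\rangle\ge8$. Any window not aligned with a segment has first entry at most one in absolute value, so its score is at most $3+\sqrt{10}<8$. The maximum score is therefore $9+h_{\mathbf u}(\mathbf x)$.

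To remove the offset, define entrywise
$$\tilde{\mathbf x}=(\mathbf x'+3/\sqrt\ell)/7,\qquad\tilde{\mathbf u}=(\mathbf u'-3/\sqrt\ell)/7 .$$
The norm of $\tilde{\mathbf u}$, and of each window of $\tilde{\mathbf x}$, is at most $(\sqrt{10}+3)/7<1$. The entries of $\mathbf u'$, and of any window of $\mathbf x'$, have absolute sum at most $4\sqrt J$. Expanding the inner products gives
$$|49\,h_{\tilde{\mathbf u}}(\tilde{\mathbf x})-h_{\mathbf u}(\mathbf x)|\le24\sqrt{J/\ell}\le24/J\le\Delta/10 .$$
The last step uses $J\ge N^{2k}G$ and $N\ge2^{8/\beta}$.

Set $g_{\mathbf a}=t^{-1}\sum_sh_{\tilde{\mathbf u}_{\mathbf a,s}}$. On a positive pair,
$$49\,g_{\mathbf a}(\tilde{\mathbf x}_{\mathbf B})\ge\tfrac35\Delta-\tfrac25\Delta-\tfrac1{10}\Delta=\tfrac1{10}\Delta.$$
The negative case is symmetric. ∎

### 7.4 Proof of Lemma 6

Assume first that all vectors have norm at most one. Write $\varphi(\mathbf a,\mathbf B)=\langle\mathbf v(\mathbf a),\Psi(\mathbf B)\rangle$ and $\zeta=Z^{-2d}$. Unless indicated otherwise, $\mathbf a$ and $\mathbf B$ are independent and uniform. We will prove
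$$\mathbb E|\varphi|\le Z^{-d}.\tag{6}$$

**Step 1: Planting codewords.** For $\mathbf b\in\{0,1\}^{t\times n}$, let $D_{\mathbf b}$ be the uniform distribution on pairs, conditioned on $B^s_e(a^s)\in\mathcal C$ whenever $b_{s,e}=1$. Under $D_{\mathbf b}$ the words $B^s_e(a^s)$ are independent. Each is uniform on $\mathcal C$ if $b_{s,e}=1$, and uniform on $\mathbb F_2^r$ otherwise. In particular, $D_{\mathbf 0}$ is the uniform distribution.

Let $\chi(y)=\sum_{W\in\mathcal C^\perp\setminus\{0\}}(-1)^{W\cdot y}$, so that $1+\chi=|\mathcal C^\perp|\,\mathbf 1_{\mathcal C}$. The density of $D_{\mathbf b}$ with respect to $D_{\mathbf 0}$ is $\prod_{s,e}\big(1+b_{s,e}\chi(B^s_e(a^s))\big)$. Hence
$$F(\mathbf b):=\mathbb E_{D_{\mathbf b}}\varphi=\sum_{\mathbf E}\hat F(\mathbf E)\prod_s\prod_{e\in E_s}b_{s,e}.$$
Here $\mathbf E=(E_1,\dots,E_t)$ ranges over tuples of subsets of $[n]$, and
$$\hat F(\mathbf E)=\mathbb E[\varphi\,\chi_{\mathbf E}],\qquad\chi_{\mathbf E}(\mathbf a,\mathbf B)=\prod_s\prod_{e\in E_s}\chi(B^s_e(a^s)).$$

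**Step 2: $F$ is close to a polynomial of degree $d$.** Let $\mathbf a'$ be an independent copy of $\mathbf a$. By Cauchy–Schwarz,
$$\hat F(\mathbf E)^2\le\mathbb E_{\mathbf B}\big\|\mathbb E_{\mathbf a}[\chi_{\mathbf E}(\mathbf a,\mathbf B)\mathbf v(\mathbf a)]\big\|^2=\mathbb E_{\mathbf a,\mathbf a'}\Big[\langle\mathbf v(\mathbf a),\mathbf v(\mathbf a')\rangle\,\mathbb E_{\mathbf B}\big[\chi_{\mathbf E}(\mathbf a,\mathbf B)\chi_{\mathbf E}(\mathbf a',\mathbf B)\big]\Big].$$

Identify a dual word with its support in $V_e$. The expectation of $(-1)^{W\cdot B_e(a)+W'\cdot B_e(a')}$ over $B$ is one if $W=W'$ and $a,a'$ agree on $W$. Otherwise it is zero. Different pairs $(s,e)$ use independent table bits. So the inner expectation over $\mathbf B$ counts the choices of nonzero dual words $W_{s,e}$, for $e\in E_s$, such that $a^s$ and $a'^s$ agree on every $W_{s,e}$.

This count is nonnegative, so we may bound $\langle\mathbf v(\mathbf a),\mathbf v(\mathbf a')\rangle$ by one. Averaging over the addresses and using Lemma 4(b) and (c),
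$$\hat F(\mathbf E)^2\le\prod_s\ \sum_{(W_e)_{e\in E_s}}N^{-|\bigcup_eW_e|}\le\prod_s2^{r|E_s|}N^{-\beta r\min\{|E_s|,G\}}.$$

We have $|E_s|\le(n/G)\min\{|E_s|,G\}$, and $2^{n/G}\le N^{\beta/8}$ by (1). Therefore
$$|\hat F(\mathbf E)|\le Z^{-4\tau(\mathbf E)},\qquad\text{where }\tau(\mathbf E)=\sum_s\min\{|E_s|,G\}.$$

Let $P$ be the part of $F$ of degree at most $d$. Since $d\le G$, every omitted monomial has $\tau(\mathbf E)\ge d$. Also $2^n\le Z^G$ by (1). So on the whole cube,
$$|F-P|\le Z^{-2d}\sum_{\mathbf E}Z^{-2\tau(\mathbf E)}\le\zeta\big((1+Z^{-2})^n+2^nZ^{-2G}\big)^t\le\zeta\exp(2nt/Z)\le3\zeta.\tag{7}$$
The last step uses (2).

**Step 3: Comparing two distributions.** Let $\Omega$ be the set of vectors of weight at most $d$ in $\{0,1\}^{t\times n}$, so that $|\Omega|\le(2nt)^d$. Define distributions $D^\pm$ as follows. Draw the rows of $\mathbf b$ independently from $\mu^\pm$, and independently draw $\boldsymbol\omega$ uniformly from $\Omega$. Then draw a pair from $D_{\mathbf b\oplus\boldsymbol\omega}$.

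For fixed $\boldsymbol\omega$, the function $P(\mathbf b\oplus\boldsymbol\omega)$ has degree at most $d$ in $\mathbf b$. Each monomial factors over the rows, so by Lemma 4(a) its expectation is the same in both cases. Then (7) gives
$$|\mathbb E_{D^+}\varphi-\mathbb E_{D^-}\varphi|\le6\zeta.\tag{8}$$

Given $\boldsymbol\omega$, the blocks are independent, and at least $t-d\ge0.99t$ rows are unchanged. Under $D^+$, the block of an unchanged row is on with probability at least $2/3$.

Under $D^-$, an unchanged row has $f=0$ with probability at least $2/3$. In that case every term contains a variable whose word is uniform. By Lemma 4(b), all the uniform words are at distance greater than $r/16$ from $\mathcal C$, except with probability $n2^{-r/4}\le n^{-3}$. So the block is off with probability at least $0.66$. The same bound holds under $D_{\mathbf 0}$, because $f(\mathbf 0)=0$.

In each case the expected number of blocks in the desired state is at least $0.65t$. By Hoeffding's inequality, except with probability $\exp(-t/200)\le\zeta$, a pair from $D^+$ is positive, and a pair from $D^-$ or $D_{\mathbf 0}$ is negative.

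It follows that $\mathbb E_{D^+}\varphi\ge-\zeta$, and so $\mathbb E_{D^-}\varphi\ge-7\zeta$ by (8). Pointwise,
$$|\varphi|\le-\varphi+2\cdot\mathbf 1[\text{the pair is not negative}].\tag{9}$$
Hence $\mathbb E_{D^-}|\varphi|\le9\zeta$. By (7), when the rows of $\mathbf b$ are drawn from $\mu^-$,
$$\mathbb E\,|P(\mathbf b\oplus\boldsymbol\omega)|\le12\zeta.$$

**Step 4: Extrapolating to the uniform distribution.** By averaging, there is a point $\mathbf b^*$ with
$$\sum_{\boldsymbol\omega\in\Omega}|P(\mathbf b^*\oplus\boldsymbol\omega)|\le12\zeta|\Omega|.$$
The multilinear polynomial $\boldsymbol\omega\mapsto P(\mathbf b^*\oplus\boldsymbol\omega)$ has degree at most $d$, and hence at most $|\Omega|$ coefficients. By Möbius inversion, each coefficient is a signed sum of its values at distinct points of $\Omega$. So each has absolute value at most $12\zeta|\Omega|$. Evaluating at $\boldsymbol\omega=\mathbf b^*$ gives $|P(\mathbf 0)|\le12\zeta|\Omega|^2$.

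Now apply (9) under $D_{\mathbf 0}$, followed by (7) and (2):
$$\mathbb E|\varphi|\le-F(\mathbf 0)+2\zeta\le17\zeta(2nt)^{2d}\le Z^{-d}.$$
This proves (6).

**Step 5: Margin and dimension.** A uniform pair is negative with probability at least $1/2$. So (6) gives $\gamma/2\le Z^{-d}$, which is (a).

For (b), let the vectors lie in $\mathbb R^T$, with arbitrary norms. There are $N^{rGt}\ge Z^d$ choices of $\mathbf a$, so we may assume that $T$ is at most this number. The sign conditions are finitely many strict inequalities. After a small perturbation, any $T$ of the $\mathbf v(\mathbf a)$ are therefore independent, and every $\Psi(\mathbf B)$ is nonzero.

Take $A$ from Lemma 2. Replace $\mathbf v$ by $A\mathbf v$ and $\Psi$ by $A^{-\top}\Psi$, and normalize all vectors to unit length. The signs are unchanged, and now $\mathbb E_{\mathbf a}\varphi(\mathbf a,\mathbf B)^2=1/T$ for every $\mathbf B$. By (6),
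$$1/T=\mathbb E\varphi^2\le\mathbb E|\varphi|\le Z^{-d}.\qquad∎$$

### 7.5 Proof of Corollary 2

Use the parameters in the proof of Theorem 1(ii), so that $T<Z^d$. For each $\mathbf a$, consider the finitely many points $y\Psi(\tilde{\mathbf x}_{\mathbf B})$, where $y=1$ for positive pairs and $y=-1$ for negative pairs.

If their convex hull missed the origin for every $\mathbf a$, strictly separating vectors $\mathbf v(\mathbf a)$ would contradict Lemma 6(b). So for some $\mathbf a$, a convex combination of these points is zero. Its coefficients define $D$, and we take $g=g_{\mathbf a}$. ∎

### 7.6 Proof of Corollary 3

The upper bound is the standard sketch (Kremer et al., 1999). Add a coordinate so that $\|\mathbf u\|=1$. Alice sends $\mathrm{sign}\langle\xi,\mathbf u\rangle$ for $O(\rho^{-2}\ln Q)$ shared Gaussian vectors $\xi$. We have
$$\mathbb E[\mathrm{sign}\langle\xi,\mathbf u\rangle\,\langle\xi,\mathbf z_j\rangle]=\sqrt{2/\pi}\,\langle\mathbf u,\mathbf z_j\rangle.$$
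By sub-Gaussian concentration and a union bound, Bob can estimate all $Q$ inner products within $\rho$.

For the lower bound, we use the following result of Linial and Shraibman (2009). The acceptance probability of a $q$-qubit protocol with shared entanglement is the inner product of a vector depending on Alice's input and a vector depending on Bob's input, both of norm $2^{O(q)}$.

Use the parameters in the proof of Theorem 1(ii) and the inputs of Lemma 5(a), padded to size $Q$. Since $\Delta>\rho$, an estimate within $\rho$ distinguishes a block that is on from one that is off. A constant number of repetitions of a $q$-qubit protocol reduces the error to $0.01$. Let $p(\mathbf u,\mathbf x)$ be the resulting probability of answering "on".

The average
$$\frac1t\sum_s\big(2p(\mathbf u_{\mathbf a,s},\mathbf x_{\mathbf B})-1\big)$$
is at least $0.6\cdot0.98-0.4>1/6$ on positive pairs, and below $-1/6$ on negative pairs. It is the inner product of a vector depending on $\mathbf a$ and a vector depending on $\mathbf B$, both of norm $2^{O(q+1)}$. Lemma 6(a) gives $2^{O(q+1)}\ge Z^d$, so $q=\Omega_\eta(\rho^{-2}\ln Q)$. ∎

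### 7.7 Proof of Theorem 4

Choose an ensemble $g$ with $\mathrm{SM}(g)\ge\mathrm{OPT}-\varepsilon$. By Lemma 3(b), with probability at least $1-\delta/2$, some $g'\in\mathrm{conv}(H_T)$ is within $3\varepsilon$ of $g$ on $S$. Lowering $\theta$ by $3\varepsilon$ shows that $\mathrm{SM}(g')\ge\mathrm{SM}(g)-3\varepsilon$.

Let $\Lambda=\ln(4mQT/\delta)$. With probability at least $1-\delta/2$, all $mQT$ values $\xi_p(\Phi(\mathbf x_i^{(j)}))$ have absolute value at most $\sqrt{2\Lambda}$. Massart's finite class lemma then gives
$$\mathfrak R_S(H_T)\le\sigma\sqrt{2\Lambda}\,\sqrt{\frac{2\ln T}m}\le\frac{2\sigma\Lambda}{\sqrt m}.$$
The claim follows from $\Lambda=O(\varepsilon^{-2}\ln Q+\ln(2m/\delta))$ and $\sigma=\varepsilon/\sqrt{32\ln Q}$. ∎
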